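\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}

\title{Sharp Regret Bounds for Linear Dynamics with Unknown Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\prob}{\mathrm{Prob}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cost}{\textup{\textsc{Cost}}}
\newcommand{\ecost}{\textup{\textsc{ECost}}}
\newcommand{\op}{\mathrm{opt}}
\newcommand{\mreg}{\mathrm{MReg}}
\newcommand{\ec}{\mathrm{EC}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\maketitle

\begin{abstract}
We study a scalar linear control problem in which the coefficient $b$ of the control variable is an arbitrary, unknown real number. Carruth found a strategy whose expected cost is within a constant factor of the optimal cost for known $b$; the factor depends on the time horizon and blows up as the starting position tends to zero. We achieve an absolute constant factor for every starting position, time horizon, and growth parameter. We also determine, up to absolute constants, the amount by which the best possible factor exceeds one. With $m$ unknown coefficients, we show that the best factor for randomized strategies is of order $m/\sqrt{\log m}$ in the worst case.
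\end{abstract}

\section{Introduction}

This paper concerns a problem of agnostic control: a system must be controlled over a fixed time interval, with no prior information about one of its parameters. The system is a particle whose position obeys
\begin{equation}\label{eq: sde}
dq(t) = (aq(t)+bu(t))\,dt + dW(t), \qquad q(0)=q_0,
\end{equation}
where $W$ is a standard Brownian motion. We know the growth parameter $a\in\R$, the starting position $q_0\in\R$, and the time horizon $T>0$. We do not know $b\in\R$.

A \emph{strategy} $\sigma$ is a rule that computes the control $u(t)$ from the trajectory observed up to time $t$ (see Section \ref{sec: strategies}). Its cost and expected cost are
\[
\cost(\sigma,b)=\int_0^T \big(q(t)^2+u(t)^2\big)\,dt, \qquad \ecost(\sigma,b)=\E[\cost(\sigma,b)].
\]
Let $\ecost_\op(b)$ be the least expected cost available to an opponent who is told $b$. We measure the quality of $\sigma$ by its \emph{worst-case multiplicative regret}
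\[
\mreg^*(\sigma)=\sup_{b}\frac{\ecost(\sigma,b)}{\ecost_\op(b)}.
\]

When $a$ is unknown and $b=1$, a strategy with bounded regret was found in \cite{bounded}, and almost optimal strategies were found in \cite{boundeda,almostoptimal}. For the present problem, Carruth \cite[Theorem 1]{carruth} proved that if $|q_0|\ge1$, then for each $a$ there is a strategy with $\mreg^*\le C(q_0,T)$. His argument extends to $q_0\neq 0$ with a constant that diverges as $q_0\to0$, and he left open the problem of bounded regret for small $q_0$.

We solve that problem, remove the dependence on $T$, and find the sharp order of $\inf_\sigma\mreg^*(\sigma)-1$ for all values of the parameters. The answer is governed by the quantity
\[
D = 1+q_0^2\Big(|a|+\frac1T\Big)+T\max\{-a,0\}.
\]

\begin{thm}\label{thm: main}
There are absolute constants $c,C>0$ such that the following hold for any $a,q_0\in\R$ and $T>0$.
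\begin{enumerate}[label=\textup{(\Alph*)}]
\item The strategy $\ec$ defined in Section \ref{sec: def} satisfies
\[
\ecost(\ec,b)\le\Big(1+\frac{C}{\sqrt D}\Big)\cdot\ecost_\op(b)\quad\text{for any } b\in\R.
\]
\item For any $b\ne0$, the same strategy satisfies
\[
\ecost(\ec,b)\le\ecost_\op(b)+\frac{C}{b^2}\log\big(1+b^2\,\ecost_\op(b)\big).
\]
\item Every strategy $\sigma$ satisfies $\mreg^*(\sigma)\ge 1+c/\sqrt D$.
\end{enumerate}
\end{thm}

Since $D\ge1$, Part (A) bounds $\mreg^*(\ec)$ by an absolute constant, even when $q_0=0$. In the setting of \cite{carruth}, where $|q_0|\ge1$, it shows that the worst-case regret tends to $1$ as $|a|\to\infty$, as $|q_0|\to\infty$, or as $T\to0$. Part (B) shows that the ratio of our expected cost to the opponent's tends to $1$ as $|b|\to\infty$. It also shows that their difference is $O(\log T)$ as $T\to\infty$ with $a$, $q_0$, and $b\neq0$ fixed. We have not tried to optimize $c$ and $C$.

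We next allow $m$ control variables, each with its own unknown coefficient. Thus $b,u\in\R^m$, we replace $bu$ by $b\cdot u$ in \eqref{eq: sde}, and we replace $u^2$ by $|u|^2$ in the cost. In this problem we allow strategies to be randomized.

\begin{thm}\label{thm: many}
There are absolute constants $c,C>0$ such that the following hold for any $m\ge1$, $a,q_0\in\R$, and $T>0$. Let $\Delta=\sqrt{D+\log m}$.
\begin{enumerate}[label=\textup{(\Alph*)}]
\item Some strategy $\sigma$ satisfies $\mreg^*(\sigma)\le C(1+m/\Delta)$.
\item If $aT\ge2\log m$, then every strategy $\sigma$ satisfies $\mreg^*(\sigma)\ge c(1+m/\Delta)$.
\end{enumerate}
\end{thm}

In particular, for fixed $q_0$ and $T$, the best regret bound valid for all $a$ is of order $m/\sqrt{\log m}$ as $m\to\infty$.

Let us describe the strategy $\ec$; the letters stand for ``energy clock''. The control energy $I(t)=\int_0^tu^2\,ds$ is part of our cost, and it also measures our information about $b$: once we have spent energy $s$, we know $b$ to within about $s^{-1/2}$. We start a new Epoch each time the energy doubles, and we compute an estimate $\hat b$. If $\hat b$ is significantly different from zero, then we play as the opponent would if $b$ were equal to $\hat b$. Otherwise we test the system with a large feedback gain or, if our testing budget is exhausted, we set $u=0$ for good. There is no first Epoch; the Epochs accumulate at time $0$, which lets us react quickly however large $|b|$ may be.

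The point of this clock is that the excess cost \emph{per unit of energy} can be bounded in terms of $\hat b$ and $b$ alone. The position of the particle, and the rate at which a wrong guess destabilizes it, drop out. What remains is to estimate the drift of a Brownian motion. For large $|b|$, the testing costs about $b^{-2}\log\log|b|$. We can afford this because the opponent pays at least $b^{-2}\log(1+b^2\,\ecost_\op(0))$.

The paper is organized as follows. Section \ref{sec: prelim} contains estimates for a Riccati equation, and Section \ref{sec: strategies} contains the facts we need about general strategies. Sections \ref{sec: conventions}--\ref{sec: lower} prove Theorem \ref{thm: main}, and Section \ref{sec: many} proves Theorem \ref{thm: many}.

Several of our ingredients come from earlier work. Tests of geometrically increasing strength, and the division into Testing, Control, and Apathy, are from \cite{carruth}. Stopping at prescribed levels of information is classical \cite[Chapter 17]{ls}, as are iterated-logarithm thresholds for sequential tests (see, e.g., \cite{rs}). For discrete-time systems with bounded parameters and a given stabilizing controller, Cassel, Cohen, and Koren \cite{cck} combine an adaptive warm-up with geometrically growing epochs to obtain polylogarithmic additive regret when the optimal gain is nondegenerate; see also \cite{jp}. They also prove a $\sqrt T$ lower bound by hiding the sign of a small $b$, and Section \ref{sec: lower} adapts that idea. Jia \cite{jia} studies an episodic problem with a terminal cost and a small unknown vector $b$, and finds the exact threshold at which learning becomes worthwhile. Time changes, random directions, and energy bounds for the posterior mean all appear there. These results on additive regret concern bounded sets of parameters, and do not bound $\mreg^*$.

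\section{Preliminaries}\label{sec: prelim}

The letters $c,C$ always stand for positive absolute constants, which may differ between occurrences. We write $X\approx Y$ if $cY\le X\le CY$. We will use the following elementary estimates.

\begin{rmk}\label{rmk: sums}
If $\xi$ is a standard normal random variable and $z\ge0$, then
\[
\prob[\xi^2\ge z]\le2e^{-z/2},\qquad \E[\xi^2\one_{\xi^2\ge z}]\le Ce^{-z/4}.
\]
If $x_\nu=2^\nu x_0$ for $\nu\in\Z$, with $x_0>0$, then
\[
\sum_{\nu\in\Z}x_\nu e^{-x_\nu/16}\le C,\qquad \sum_{\nu:\,x_\nu>1}\min\{1,z/x_\nu\}^{1/2}\le C\log(2+z).
\]
\end{rmk}

For $\beta\in\R$, let $\kappa(t,\beta)$ solve the Riccati equation
\begin{equation}\label{eq: riccati}
\partial_t\kappa=1+2a\kappa-\beta^2\kappa^2,\qquad\kappa(0,\beta)=0.
\end{equation}
It is positive for $t>0$, and $\kappa(t,0)=\int_0^te^{2as}\,ds$. We define
\[
J(\beta)=q_0^2\,\kappa(T,\beta)+\int_0^T\kappa(t,\beta)\,dt,\qquad S(t)=\int_0^t\kappa(s,0)\,ds.
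\]
As we recall in Section \ref{sec: strategies}, $J(b)=\ecost_\op(b)$. With the convention $1/0=\infty$, we set
\[
\ell=\min\Big\{T,\frac1{2|a|}\Big\},\qquad\lambda=\min\{\ell\kappa(T,0),S(T)\},\qquad N=1+2|a|+\kappa(T,0).
\]

\begin{lem}\label{lem: riccati}
For $t\in[0,T]$ and $\beta\in\R$, the following hold.
\begin{enumerate}[label=\textup{(\Alph*)}]
\item As functions of $|\beta|$, $\kappa(t,\beta)$ is nonincreasing and $\beta^2\kappa(t,\beta)$ is nondecreasing.
\item $\kappa(t,0)\le(1+\beta^2\lambda)\,\kappa(t,\beta)$.
\item $\beta^2\kappa(t,\beta)\le2|a|+|\beta|$ and $|\beta|\kappa(t,\beta)\le N$.
\item $\beta^2J(\beta)\ge\log(1+\beta^2J(0))$.
\end{enumerate}
\end{lem}

\begin{proof}
The function $f=\beta^2\kappa$ solves $f'=\beta^2+2af-f^2$ with $f(0)=0$. The comparison principle for this equation and for \eqref{eq: riccati} gives (A). It also gives $f\le a+\sqrt{a^2+\beta^2}$, and hence the first bound in (C). The second bound follows from the first when $|\beta|\ge1$, and from (A) when $|\beta|\le1$.

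Let $\rho(t)=\kappa(t,0)/\kappa(t,\beta)$. Then $\rho\ge1$, $\rho(0+)=1$, and
\begin{equation}\label{eq: rho}
\rho'=-\frac{\rho-1}{\kappa(t,\beta)}+\beta^2\kappa(t,0).
\end{equation}
Dropping the first term on the right, we obtain
\begin{equation}\label{eq: rho 2}
\kappa(t,\beta)\ge\frac{\kappa(t,0)}{1+\beta^2S(t)}.
\end{equation}
This proves (B) if $\lambda=S(T)$. That is the case when $a\ge0$, because $S(T)\le T\kappa(T,0)$ and $\kappa(T,0)=T+2aS(T)$. When $a<0$ we have $\kappa(t,\beta)\le\ell$, so \eqref{eq: rho} shows that $\rho'<0$ whenever $\rho>1+\beta^2\ell\kappa(T,0)$. Thus $\rho$ never exceeds this value, which completes the proof of (B).

Finally, \eqref{eq: rho 2} and the inequality $x\ge\log(1+x)$ give
\[
\beta^2J(\beta)\ge\frac{\beta^2q_0^2\kappa(T,0)}{1+\beta^2S(T)}+\log(1+\beta^2S(T))\ge\log(1+\beta^2J(0)).\qedhere
\]
\end{proof}

Parts (A) and (B) clearly remain true with $J$ in place of $\kappa$. The next lemma explains the role of $D$.

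\begin{lem}\label{lem: scales}
The following hold.
\begin{enumerate}[label=\textup{(\Alph*)}]
\item $\lambda\approx\ell\kappa(T,0)$, $\lambda\le J(0)$, and $J(0)\approx\lambda D$.
\item $G:=\int_0^T\kappa(T-t,0)^2\big(q_0^2e^{2at}+\kappa(t,0)\big)\,dt\ge c\lambda J(0)$.
\item $J(\beta)\ge cD\min\{\lambda,\beta^{-2}\}$ for any $\beta\in\R$.
\item If $aT\ge1$ and $|\beta|\le a$, then $\beta^2J(\beta)\le C(D+\log(1+\beta^2\lambda))$.
\end{enumerate}
\end{lem}

\begin{proof}
For $0\le t\le\ell/2$ we have $2t\le T$ and $|2at|\le1/2$. Hence
\[
\int_{T-t}^Te^{2as}\,ds=e^{2at}\int_{T-2t}^{T-t}e^{2as}\,ds\le2\kappa(T-t,0),
\]
and so, for such $t$,
\begin{equation}\label{eq: short}
\kappa(T-t,0)\ge\kappa(T,0)/3,\qquad e^{2at}\ge1/2,\qquad\kappa(t,0)\ge t/2.
\end{equation}
It follows that $S(T)\ge\ell\kappa(T,0)/6$, so $\lambda\approx\ell\kappa(T,0)$. Clearly $\lambda\le S(T)\le J(0)$. Moreover,
\[
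J(0)/\lambda\approx q_0^2/\ell+S(T)/\lambda,\qquad1/\ell\approx|a|+1/T.
\]
If $a\ge0$, then $S(T)/\lambda=1$. If $a<0$, then concavity gives $\kappa(t,0)\ge(t/T)\kappa(T,0)$, so $S(T)/\lambda\approx T/\ell\approx1+|a|T$. This proves (A).

By \eqref{eq: short}, $G\ge c\kappa(T,0)^2(q_0^2\ell+\ell^2)\ge c\lambda^2(q_0^2/\ell+1)$. If $a<0$, then concavity and the bound $\kappa(T,0)\ge\ell/4$ also give $G\ge cT\kappa(T,0)^3\ge c\lambda^2T/\ell$. In either case $G\ge c\lambda^2D$, which proves (B).

Part (C) follows from (A) and the bound $J(\beta)\ge J(0)/(1+\beta^2\lambda)$.

Under the hypotheses of (D), we have $\beta^2\kappa(t,\beta)\le3a$ and
\[
\kappa(T-t,\beta)\le e^{-2at}\kappa(T,0)\le Ca\lambda e^{-2at}.
\]
Therefore $\beta^2J(\beta)\le3aq_0^2+C\int_0^\infty\min\{1,\beta^2\lambda e^{-2at}\}\,a\,dt$, which gives (D).
\end{proof}

\section{Agnostic Control Strategies}\label{sec: strategies}

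A \emph{strategy} is a function $u$ of the time $t\in[0,T]$ and the path $q\in C[0,T]$ with the following properties.
\begin{enumerate}[label=(S.\arabic*)]
\item $u$ is progressively measurable for the filtration $(\cF_t)$ generated by $q$.
\item For every $b$, equation \eqref{eq: sde} has a weak solution with finite expected cost.
\end{enumerate}
Thus the same rule is applied to the observed history whatever the value of $b$. The formal definition in \cite{carruth} is phrased in terms of strong solutions. We will see that $\ec$ has strong solutions, so it is a strategy in that sense too.

Given a strategy, we define the observable processes
\[
X(t)=q(t)-q_0-a\int_0^tq\,ds,\qquad I(t)=\int_0^tu^2\,ds,\qquad Z(t)=\int_0^tu\,dX.
\]
We write $\prob_b$ and $\E_b$ for probability and expectation when the true parameter is $b$. We use three standard results.
\begin{enumerate}[label=(F.\arabic*)]
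\item (Girsanov; see \cite[Section 7.2]{ls}.) Since $I(T)<\infty$ almost surely for each $b$, the law of $q$ under $\prob_b$ is uniquely determined and is equivalent to its law under $\prob_0$. For a stopping time $\tau\le T$, the density on $\cF_\tau$ is $\exp(bZ(\tau)-b^2I(\tau)/2)$.
\item (Bene\v{s}; see \cite[Proposition 5.3.6]{ks}.) If $u$ satisfies (S.1) and $|u(t)|\le N|q(t)|$, then \eqref{eq: sde} has a weak solution for every $b$. Its expected cost is finite by Gronwall's inequality.
\item (Dambis--Dubins--Schwarz; see \cite[Section 3.4]{ks}.) If $g$ is progressively measurable and $\int_0^Tg^2\,ds<\infty$ almost surely, then $\int_0^tg\,dW=B(\int_0^tg^2\,ds)$ for a standard Brownian motion $(B(s))_{s\ge0}$ on an extension of the probability space.
\end{enumerate}
The law of $q$ under $\prob_0$ does not depend on the strategy. By (F.1), it is enough to specify a strategy outside a null set for this law, and we augment $(\cF_t)$ in the usual way.

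We set
\[
K_\beta(t)=\kappa(T-t,\beta),\qquad V_\beta(t)=K_\beta(t)\,q(t)^2+\int_t^TK_\beta(s)\,ds.
\]
Thus $V_\beta(t)$ is the quantity $J(\beta)$ for time horizon $T-t$ and starting position $q(t)$. By It\^o's formula and \eqref{eq: riccati}, for any $b,\beta$ and any stopping time $\tau\le T$,
\begin{equation}\label{eq: ito}
V_\beta(\tau)+\int_0^\tau q^2\,dt=J(\beta)+\int_0^\tau\big(2bK_\beta qu+\beta^2K_\beta^2q^2\big)\,dt+2\int_0^\tau K_\beta q\,dW.
\end{equation}
The last term has mean zero by (S.2). Taking $\beta=b$ and completing the square, we get
\begin{equation}\label{eq: square}
\E_b\Big[V_b(\tau)+\int_0^\tau(q^2+u^2)\,dt\Big]=J(b)+R,\qquad R:=\E_b\int_0^\tau(u+bK_bq)^2\,dt.
\end{equation}
With $\tau=T$, this is the classical fact that $u=-bK_bq$ is optimal for known $b$, and that $\ecost_\op(b)=J(b)$.

When $b^2\lambda$ is small, the opponent spends only a small part of his cost on control. We need a version of this statement for arbitrary strategies.

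\begin{lem}\label{lem: energy}
With $\tau$ and $R$ as in \eqref{eq: square}, we have
\[
\E_b[I(\tau)]\le34\big(R+\min\{1,b^2\lambda\}J(b)\big).
\]
\end{lem}

\begin{proof}
If $b^2\lambda\ge1$, this follows at once from \eqref{eq: square}. Otherwise, let $\beta=\lambda^{-1/2}\ge|b|$. Then $V_\beta\le V_b$ and $2bK_\beta qu\ge-\frac12\beta^2K_\beta^2q^2-2u^2$, so \eqref{eq: ito} and \eqref{eq: square} give
\[
\frac1{2\lambda}\,\E_b\int_0^\tau K_\beta^2q^2\,dt\le2(J(b)+R).
\]
By Lemma \ref{lem: riccati}, $K_b\le K_0\le2K_\beta$. Since $u^2\le2(u+bK_bq)^2+2b^2K_b^2q^2$, we conclude that $\E_b[I(\tau)]\le2R+32b^2\lambda(J(b)+R)$.
\end{proof}

\section{Conventions for the proof of Theorem \ref{thm: main}}\label{sec: conventions}

We fix $a,q_0\in\R$ and $T>0$, and use the following notation in Sections \ref{sec: def} and \ref{sec: lower}.
\begin{itemize}
\item The \emph{testing budget} is $\mu=\sqrt{\lambda J(0)}$. By Lemma \ref{lem: scales}(A),
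\begin{equation}\label{eq: mu}
\lambda\le\mu\le J(0),\qquad\mu/J(0)\approx D^{-1/2}.
\end{equation}
\item The \emph{energy levels} are $s_\nu=2^\nu\mu$ for $\nu\in\Z$.
\item The \emph{thresholds} are $\theta_\nu=32\log(2+|\nu|)$ for $\nu<0$, and $\theta_\nu=2^{\nu+2}$ for $\nu\ge0$.
\end{itemize}
We have $\theta_\nu\ge4\max\{1,2^\nu\}$. By Remark \ref{rmk: sums}, a standard normal $\xi$ satisfies
\begin{equation}\label{eq: theta}
\sum_{\nu\in\Z}\E\big[\xi^2\one_{\xi^2\ge\theta_\nu/4}\big]\le C\sum_{\nu\in\Z}e^{-\theta_\nu/16}\le C.
\end{equation}

\section{The strategy for one control variable}\label{sec: def}

The strategy $\ec$ consists of Epochs indexed by $\nu\in\Z$. We enter Epoch $\nu$ at the first time $t_\nu<T$ at which $I(t_\nu)=s_\nu$, if there is one. The Epoch lasts until we enter Epoch $\nu+1$ or reach time $T$. On entering it, we compute
\[
\hat b_\nu=Z(t_\nu)/s_\nu
\]
and proceed in one of three ways.

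\medskip
\noindent\underline{Control}: If $s_\nu\hat b_\nu^2\ge\theta_\nu$, then we set $u=-\hat b_\nu K_{\hat b_\nu}q$ during Epoch $\nu$.

\smallskip
\noindent\underline{Testing}: If $s_\nu\hat b_\nu^2<\theta_\nu$ and $\nu<0$, then we set $u=-Nq$ during Epoch $\nu$.

\smallskip
\noindent\underline{Apathy}: If $s_\nu\hat b_\nu^2<\theta_\nu$ and $\nu\ge0$, then we set $u=0$ until time $T$.
\medskip

We must explain how the strategy starts. We begin with $u=-Nq$, so that $t_\nu\downarrow0$ almost surely as $\nu\to-\infty$. For this control, (F.3) shows that the $\prob_0$-probability that Epoch $\nu$ occurs and calls for Control is at most $2e^{-\theta_\nu/2}$. By the Borel--Cantelli lemma and (F.1), for every $b$ it is almost surely true that all sufficiently negative $\nu$ call for Testing. We keep $u=-Nq$ until the first Epoch that does not call for Testing, and from then on we follow the rules one Epoch at a time.

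By Lemma \ref{lem: riccati}(C) we always have $|u|\le N|q|$. Hence only finitely many further Epochs occur, and $\ec$ is a strategy by (F.2). Solving the corresponding linear equations in succession produces a strong solution of \eqref{eq: sde}.

Now fix $b\in\R$. Let $\tau$ be the time at which Apathy begins, or $T$ if it never does. By \eqref{eq: ito} with $\beta=0$, the expected cost incurred after time $\tau$ is $\E_b[V_0(\tau)]$. Therefore, with $R$ as in \eqref{eq: square},
\begin{equation}\label{eq: split}
\ecost(\ec,b)=J(b)+R+R',\qquad R':=\E_b[V_0(\tau)-V_b(\tau)].
\end{equation}
Both $R$ and $R'$ are finite and nonnegative. We estimate them in terms of
\[
y=b^2\mu,\qquad L=b^2J(b),\qquad H=\min\{1,b^2\lambda\}\,L\le\min\{L,y^2\}.
\]

\subsection{Performance during a single Epoch}

By (F.3), $Z(t)=bI(t)+B(I(t))$ for a standard Brownian motion $B$. Thus, if Epoch $\nu$ occurs, then
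\[
\hat b_\nu=b+\xi_\nu/\sqrt{s_\nu},\qquad\text{where }\xi_\nu=B(s_\nu)/\sqrt{s_\nu}.
\]
We use this formula to define $\hat b_\nu$ even when Epoch $\nu$ does not occur. Each $\xi_\nu$ is standard normal; we will need nothing about their joint law.

Let $\cE_\nu=\{s_\nu\hat b_\nu^2\ge\theta_\nu\}$. On this event $\hat b_\nu^2\ge4/\min\{s_\nu,\mu\}$. Consequently, if $b^2\min\{s_\nu,\mu\}\le1$, then
\begin{equation}\label{eq: false}
|\hat b_\nu|\ge2|b|\quad\text{and}\quad\xi_\nu^2\ge s_\nu\hat b_\nu^2/4\ge\theta_\nu/4\qquad\text{on }\cE_\nu.
\end{equation}

Let $R_\nu$ be the integral of $(u+bK_bq)^2$ over Epoch $\nu$ if it occurs as a Testing or Control Epoch, and let $R_\nu=0$ otherwise. Then $R=\sum_\nu\E_b[R_\nu]$. The energy spent during Epoch $\nu$ is at most $s_{\nu+1}-s_\nu=s_\nu$.

During Testing we have $|bK_bq|\le N|q|=|u|$, and so
\begin{equation}\label{eq: test}
R_\nu\le4s_\nu\one_{\nu<0}\qquad\text{on }\cE_\nu^c.
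\end{equation}
During Control, writing $\beta=\hat b_\nu$, we have
\begin{equation}\label{eq: r}
u+bK_bq=(1-r)u,\qquad r=\frac{bK_b}{\beta K_\beta}.
\end{equation}
Suppose that $b\ne0$. By Lemma \ref{lem: riccati}(A), $K_b/K_\beta$ lies between $1$ and $\beta^2/b^2$, so $r$ lies between $b/\beta$ and $\beta/b$. Hence $|1-r|\le|\beta-b|/\min\{|b|,|\beta|\}$, whatever the signs of $b$ and $\beta$. We conclude that
\begin{equation}\label{eq: control}
R_\nu\le\frac{\xi_\nu^2}{\min\{b^2,\hat b_\nu^2\}}\,\one_{I(\tau)\ge s_\nu}\qquad\text{on }\cE_\nu.
\end{equation}

\subsection{Testing and Control when $b$ is small}

Assume that $y\le1$. By \eqref{eq: test}, the Testing Epochs contribute at most $4\mu$ to $R$.

In a Control Epoch, \eqref{eq: false} applies and $|\beta|\sqrt\mu\ge2$. Also $|b|\lambda\le\sqrt\mu$ by \eqref{eq: mu}. By Lemma \ref{lem: riccati}(A,B), the ratio in \eqref{eq: r} satisfies
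\[
|1-r|\le1+\frac{|b|}{|\beta|}(1+\beta^2\lambda)\le\frac32+|\beta|\sqrt\mu\le2|\beta|\sqrt\mu.
\]
Therefore, on $\cE_\nu$,
\[
R_\nu\le4\mu s_\nu\hat b_\nu^2\le16\mu\,\xi_\nu^2\one_{\xi_\nu^2\ge\theta_\nu/4}.
\]
Summing with the help of \eqref{eq: theta}, we get
\begin{equation}\label{eq: small}
R\le C\mu\qquad\text{for }y\le1.
\end{equation}

\subsection{Testing and Control when $b$ is large}

Assume that $y>1$, and let $x_\nu=b^2s_\nu=2^\nu y$. Observe that
\begin{equation}\label{eq: under}
|\hat b_\nu|<|b|/2\quad\text{implies}\quad\xi_\nu^2\ge x_\nu/4.
\end{equation}
We bound the contributions of the various Epochs to $b^2R$, using Remark \ref{rmk: sums} throughout.

\subsubsection{The Testing Epochs}

By \eqref{eq: test}, these contribute at most $4\sum_{\nu<0}x_\nu\prob_b[\cE_\nu^c]$.

If $x_\nu\ge4\theta_\nu$, then $|\hat b_\nu|<|b|/2$ on $\cE_\nu^c$, so $\prob_b[\cE_\nu^c]\le2e^{-x_\nu/8}$ by \eqref{eq: under}. These indices contribute at most $C$.

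For any other $\nu<0$, either $x_\nu\le1$, or else $|\nu|\le\log_2y$ and $x_\nu<4\theta_\nu$. In both cases $x_\nu\le128\log(2+\log_2y)$. Summing a geometric series, we find that these indices contribute at most $C\log(2+\log y)$.

\subsubsection{The Control Epochs}

We apply \eqref{eq: control} in three cases.

First, suppose that $x_\nu\le1$. By \eqref{eq: false}, we have $b^2R_\nu\le\xi_\nu^2\one_{\xi_\nu^2\ge\theta_\nu/4}$ on $\cE_\nu$. By \eqref{eq: theta}, these indices contribute at most $C$.

Second, suppose that $x_\nu>1$ and $|\hat b_\nu|<|b|/2$. On $\cE_\nu$ we have $\hat b_\nu^2\ge1/s_\nu$, so \eqref{eq: under} gives $b^2R_\nu\le x_\nu\xi_\nu^2\one_{\xi_\nu^2\ge x_\nu/4}$. This case contributes at most $C\sum_\nu x_\nu e^{-x_\nu/16}\le C$.

Third, suppose that $x_\nu>1$ and $|\hat b_\nu|\ge|b|/2$. Then $b^2R_\nu\le4\xi_\nu^2\one_{I(\tau)\ge s_\nu}$ on $\cE_\nu$. By the Cauchy--Schwarz and Markov inequalities, this case contributes at most
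\[
C\sum_{x_\nu>1}\min\Big\{1,\frac{b^2\E_b[I(\tau)]}{x_\nu}\Big\}^{1/2}\le C\log\big(2+b^2\E_b[I(\tau)]\big).
\]

Lemma \ref{lem: energy} gives $b^2\E_b[I(\tau)]\le34(b^2R+H)$. Adding up the Testing and Control contributions, we find that
\[
b^2R\le C\log(2+H+\log y)+C\log(1+b^2R).
\]
The last term is at most $\frac12b^2R$ plus an absolute constant. Since $R$ is finite, we deduce that
\begin{equation}\label{eq: large}
R\le Cb^{-2}\log(2+H+\log y)\qquad\text{for }y>1.
\end{equation}

\subsection{Performance during Apathy}

By Lemma \ref{lem: riccati}(B), $R'\le b^2\lambda\,\E_b[V_b(\tau)]$. Together with \eqref{eq: square} and \eqref{eq: mu}, this gives
\begin{equation}\label{eq: apathy 1}
R'\le b^2\lambda(J(0)+R)\le y(\mu+R).
\end{equation}

We need a better bound when $y>64$. In that case, on the event $\{\tau<T\}$ we have $\tau=t_\nu$ for some $\nu\ge0$ with $\hat b_\nu^2<4/\mu<b^2/16$. On this event, the density in (F.1) is
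\[
\exp\big(s_\nu(b\hat b_\nu-b^2/2)\big)\le\exp(-b^2s_\nu/4)\le e^{-y/4}.
\]
Now $V_b\le V_0$ and $V_0(T)=0$, and \eqref{eq: ito} with $b=\beta=0$ gives $\E_0[V_0(\tau)]\le J(0)$. Hence
\begin{equation}\label{eq: apathy 2}
R'\le b^2\lambda e^{-y/4}J(0)=b^{-2}y^2e^{-y/4}\le Cb^{-2}\qquad\text{for }y>64.
\end{equation}

\subsection{Combining the estimates}

From \eqref{eq: small} and \eqref{eq: large}--\eqref{eq: apathy 2}, we obtain
\begin{equation}\label{eq: total}
R+R'\le\begin{cases}C\mu&\text{if }y\le1,\\ Cb^{-2}\log(2+H+\log y)&\text{if }y>1.\end{cases}
\end{equation}

By Lemma \ref{lem: riccati}(D) and \eqref{eq: mu}, $L\ge\log(1+y)$. If $y\le1$, this implies that $y\le C\log(1+L)$. If $y>1$, it implies that
\[
\log(2+H+\log y)\le\log(2+2L)\le C\log(1+L).
\]
In both cases $b^2(R+R')\le C\log(1+L)$. In view of \eqref{eq: split}, this proves Theorem \ref{thm: main}(B).

Since $H\le y^2$ and $b^{-2}=\mu/y$, \eqref{eq: total} also shows that $R+R'\le C\mu$ for every $b$. If $b^2\lambda\le1$, then $J(b)\ge J(0)/2$, and \eqref{eq: mu} gives $(R+R')/J(b)\le CD^{-1/2}$. If $b^2\lambda>1$, then $L\ge cD$ by Lemma \ref{lem: scales}(C), and so
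\[
\frac{R+R'}{J(b)}\le\frac{C\log(1+L)}{L}\le CL^{-1/2}\le CD^{-1/2}.
\]
This proves Theorem \ref{thm: main}(A).

\section{The lower bound for one control variable}\label{sec: lower}

Let $\sigma$ be any strategy, and let $b=\mu^{-1/2}$. We show that $\sigma$ has excess cost at least $c\mu$ for one of the parameters $\pm b$.

Define $Q=\int_0^Tb^2K_b^2q^2\,dt$. Under $\prob_0$, $q(t)$ is normal with second moment $q_0^2e^{2at}+\kappa(t,0)$. Since $b^2\lambda\le1$, we have $K_b\ge K_0/2$, and Lemma \ref{lem: scales}(B) gives
\[
\E_0[Q]\ge G/(4\mu)\ge c\mu.
\]
Moreover $\E_0[q(t)^4]\le3(\E_0[q(t)^2])^2$, so $\E_0[Q^2]\le3(\E_0[Q])^2$ by Minkowski's inequality.

Let $\tau$ be the first time at which $I+Z^2=\mu$, or $T$ if there is none. By (F.1), the densities of $\prob_b$ and $\prob_{-b}$ on $\cF_\tau$ are both at least $e^{-3/2}$. Hence \eqref{eq: square}, applied at time $T$, gives
\begin{align*}
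\sum_\pm\big(\ecost(\sigma,\pm b)-J(b)\big)&\ge e^{-3/2}\sum_\pm\E_0\int_0^\tau(u\pm bK_bq)^2\,dt\\
&=2e^{-3/2}\Big(\E_0[I(\tau)]+\E_0\int_0^\tau b^2K_b^2q^2\,dt\Big).
\end{align*}
Let $p=\prob_0[\tau<T]$. Since $\E_0[Z(\tau)^2]=\E_0[I(\tau)]$, we have $\E_0[I(\tau)]\ge p\mu/2$. On the other hand,
\[
\E_0\int_0^\tau b^2K_b^2q^2\,dt\ge\E_0[Q]-\E_0[Q\one_{\tau<T}]\ge(1-\sqrt{3p})\,\E_0[Q].
\]
We use the first bound if $p\ge1/12$ and the second otherwise. Either way, one of $\pm b$ has excess cost at least $c\mu$. Since $J(b)\le J(0)$, \eqref{eq: mu} gives $\mreg^*(\sigma)\ge1+cD^{-1/2}$. The proof of Theorem \ref{thm: main} is complete.

\section{Several control variables}\label{sec: many}

In this section $b$ and $u$ are vectors, $I(t)=\int_0^t|u|^2\,ds$, and $Z(t)=\int_0^tu\,dX$ is a vector. A randomized strategy may depend on a random seed, independent of $W$, whose law does not depend on $b$. We include the seed in $\cF_0$.

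We write $J(b),K_b,V_b$ for $J(|b|),K_{|b|},V_{|b|}$. Then (F.1), (F.2), \eqref{eq: ito}, and \eqref{eq: square} hold with the obvious changes. In particular $\ecost_\op(b)=J(b)$, and the density in (F.1) is $\exp\big(b\cdot Z(\tau)-\frac12\int_0^\tau(b\cdot u)^2\,dt\big)$.

\subsection{Finding a good direction}

\begin{lem}\label{lem: direction}
For $k$ control variables, there is a strategy $\sigma_k$ such that
\[
\ecost(\sigma_k,b)\le C\big(J(b)+k^2\min\{\lambda,|b|^{-2}\}\big)\quad\text{for any }b\in\R^k.
\]
\end{lem}

\begin{proof}
To \emph{probe} a unit vector $v$ with energy $s$ means to set $u=-Nqv$ until $I$ has increased by $s$, and to record the value of $s^{-1}\int(-Nq)\,dX$ over this time interval.

Let $\beta_n=2^n\lambda^{-1/2}$. We carry out Rounds in the order $n=\dots,3,2,1$. In Round $n$, we first probe each of the $k$ coordinate vectors with energy $64k/\beta_n^2$. The records form a vector $\tilde b_n$. We then probe $v_n=\tilde b_n/|\tilde b_n|$ with energy $64n/\beta_n^2$, obtaining a record $z_n$. The Round \emph{succeeds} if $z_n\ge\beta_n$.

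Let $\tau$ be the first time at which a Round succeeds, Round $1$ ends, or time $T$ is reached. If Round $n$ succeeds at time $\tau<T$, then we restrict $u$ to multiples of $v_n$ and run $\ec$ with starting position $q(\tau)$ and time horizon $T-\tau$. If all Rounds fail, then we set $u=0$.

The energies of the Rounds are summable. The times at which probes end and the records are determined by the path $q$, since $dI=N^2q^2\,dt$ whichever vector is probed. We will see in a moment that almost surely all sufficiently large $n$ fail. Thus $\sigma_k$ is well defined, and it is a strategy by (F.2).

\medskip\noindent\underline{The outcomes of the Rounds}: Apply (F.3) with $g=-Nq$. The record of a probe equals $b\cdot v$ plus $s^{-1}$ times the increment of $B$ over a deterministic interval of length $s$, and these intervals do not overlap. We use this formula to define the outcomes of all Rounds, including those that are never completed. Distinct Rounds are then independent.

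Call Round $n$ \emph{faulty} if $|z_n-b\cdot v_n|>\beta_n/2$. This has probability at most $2e^{-8n}\le64^{-n}$. If $\beta_n>2|b|$, then Round $n$ can succeed only by being faulty, so almost surely only finitely many Rounds succeed. Let $\hat n$ be the largest successful index and let $v=v_{\hat n}$. If there is none, let $\hat n=0$ and $v=0$.

Let $n^*$ be the largest $n\ge1$ with $4\beta_n\le|b|$, or $0$ if there is none. Then $|b|<8\beta_{n^*}$. Suppose that $1\le n\le n^*$. Since $\E_b[|\tilde b_n-b|^2]=\beta_n^2/64$, with probability at least $63/64$ we have $|\tilde b_n-b|\le\beta_n$. In that case
\[
b\cdot v_n\ge|\tilde b_n|-\beta_n\ge|b|-2\beta_n\ge2\beta_n,
\]
and the Round succeeds unless it is faulty. Hence Round $n$ fails with probability at most $1/32$.

Let $h=\max\{n^*-\hat n,0\}$, and let $\cE$ be the event that $\hat n\ge1$ and Round $\hat n$ is faulty. By independence, $\prob_b[h\ge i]\le32^{-i}$ for integers $i\geq 0$, and
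\begin{equation}\label{eq: rounds}
\E_b[16^h]\le2,\qquad\prob_b[\cE]\le\sum_{n\ge1}32^{-\max\{n^*-n,0\}}\,64^{-n}\le32^{-n^*}.
\end{equation}

\medskip\noindent\underline{The cost of the Rounds}: Write $\eta=\min\{\lambda,|b|^{-2}\}$ and $\Gamma=J(b)+k^2\eta$, and let $\|\cdot\|$ be the norm of $L^2(\prob_b)$. Only Rounds with $n\ge n^*-h$ are played, so
\[
I(\tau)\le C(k^2+n^*)\,4^h\beta_{n^*}^{-2}.
\]
We have $\beta_{n^*}^{-2}\le64\eta$. By Lemma \ref{lem: riccati}(D), we also have $n^*\le\log(1+|b|^2\lambda)\le|b|^2J(b)$. Therefore \eqref{eq: rounds} gives $\|I(\tau)\|\le C\Gamma$.

By \eqref{eq: ito},
\[
Y:=V_b(\tau)+\int_0^\tau(q^2+|u|^2)\,dt=J(b)+\int_0^\tau|u+bK_bq|^2\,dt+2\int_0^\tau K_bq\,dW.
\]
The middle term on the right is at most $4I(\tau)$. By Lemma \ref{lem: riccati}, $|b|K_b\le N$ and $K_b\le2K_{\lambda^{-1/2}}\le2N\sqrt\lambda$. So the last term has second moment at most $16\eta\,\E_b[I(\tau)]\le C\Gamma^2$. It follows that $\|Y\|\le C\Gamma$.

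\medskip\noindent\underline{The total cost}: Given $\cF_\tau$, the game after time $\tau$ is the scalar game with parameter $b\cdot v$. By Theorem \ref{thm: main}(A), its conditional expected cost is at most $CV_{b\cdot v}(\tau)$. This also holds if all Rounds fail or if $\tau=T$.

By Lemma \ref{lem: riccati}(A,B), we always have $V_{b\cdot v}\le(1+|b|^2\lambda)V_b\le65\cdot4^{n^*}V_b$. If $\hat n\ge1$ and $\cE$ does not occur, then $b\cdot v\ge\beta_{\hat n}/2$, and Lemma \ref{lem: riccati}(A) gives
\[
V_{b\cdot v}\le\frac{|b|^2}{(b\cdot v)^2}V_b\le256\cdot4^hV_b.
\]
If $\hat n=0$, then $h=n^*$. Thus, in every case, $V_{b\cdot v}\le C(4^h+4^{n^*}\one_\cE)V_b$. By the Cauchy--Schwarz inequality and \eqref{eq: rounds},
\[
\ecost(\sigma_k,b)\le C\,\|4^h+4^{n^*}\one_\cE\|\cdot\|Y\|\le C\Gamma.\qedhere
\]
\end{proof}

\subsection{The upper bound}

Let $k=\min\{m,\lceil\Delta\rceil+2\}$, so that $k\le4\Delta$ and $m/k\le1+m/\Delta$. Our strategy $\sigma$ chooses a uniformly random orthonormal $k$-frame in $\R^m$ and runs $\sigma_k$ in its span.

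Let $b'$ be the projection of $b\ne0$ onto this span. If $k<m$, then $k\ge3$ and $|b'|^2/|b|^2$ has the beta distribution with parameters $k/2$ and $(m-k)/2$. Hence
\[
\E\big[|b|^2/|b'|^2\big]=\frac{m-2}{k-2}\le\frac{3m}k.
\]
If $k=m$, then $b'=b$. Lemmas \ref{lem: direction} and \ref{lem: riccati}(A) now give, for every $b$,
\[
\ecost(\sigma,b)\le C\Big(\frac mkJ(b)+U\Big),\qquad U=\min\{k^2\lambda,mk|b|^{-2}\}.
\]
It remains to show that $U\le CmJ(b)/\Delta$. There are three cases.
\begin{itemize}
\item If $D\ge\log m$, then $\Delta^2\le2D$, and Lemma \ref{lem: scales}(C) gives $U\le CmkJ(b)/D\le CmJ(b)/\Delta$.
\item If $D<\log m$ and $|b|^2\lambda\ge\sqrt m$, then $|b|^2J(b)\ge\frac12\log m\ge\Delta^2/4$ by Lemma \ref{lem: riccati}(D). Hence $U\le4mkJ(b)/\Delta^2\le CmJ(b)/\Delta$.
\item If $D<\log m$ and $|b|^2\lambda<\sqrt m$, then $\lambda\le J(0)\le2\sqrt m\,J(b)$ by Lemma \ref{lem: riccati}(B). Hence $U\le C\Delta^2\sqrt m\,J(b)$, which suffices because $\Delta^3\le(2\log m)^{3/2}\le C\sqrt m$.
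\end{itemize}
This proves Theorem \ref{thm: many}(A).

\subsection{The lower bound}

Assume that $aT\ge2\log m$, and let $\sigma$ be any randomized strategy. Since $\mreg^*(\sigma)\ge1$, we may assume that $D\le m^2$ and that $m$ exceeds a large absolute constant. Define
\[
s=\lambda/m,\qquad\Lambda=s^{-1}J(s^{-1/2}).
\]
By Lemmas \ref{lem: riccati}(D) and \ref{lem: scales}(C), $\Lambda\ge\max\{\log m,cD\}$. In particular $\Lambda\ge8$, and we can fix an absolute constant $c_1\in(0,1)$ such that $x:=c_1\Delta$ satisfies $2x^2\le\Lambda/8$.

Let $\gamma=x/s$, and draw $b$ from the normal distribution $\pi$ with mean zero and covariance $\gamma\,\mathrm{Id}$. We write $\prob_\pi$ and $\E_\pi$ for the resulting probability and expectation. Let $\cE$ be the event that the cost is less than $s$. We claim that
\begin{equation}\label{eq: claim}
\prob_\pi[\cE]<1/2.
\end{equation}

First, $\cE$ is very unlikely when $b=0$. By \eqref{eq: ito} with $b=0$ and $\beta=s^{-1/2}$, the random variable $\exp\big(\frac\Lambda2-\frac1{2s}\int_0^Tq^2\,dt\big)$ is the stochastic exponential of $-s^{-1}\int K_\beta q\,dW$ at time $T$. Its mean is therefore at most $1$, and Markov's inequality gives
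\begin{equation}\label{eq: ball}
\prob_0[\cE]\le e^{(1-\Lambda)/2}.
\end{equation}

Next, we show that energy $s$ is too little to move $\prob_\pi$ far from $\prob_0$. Let $\tau$ be the first time at which $I=s$, or $T$ if there is none. On $\cE$ we have $\tau=T$, so $\cE\in\cF_\tau$. By (F.1), the conditional law of $b$ given $\cF_t$ is normal with covariance and mean
\[
\Sigma(t)=\Big(\gamma^{-1}\mathrm{Id}+\int_0^tuu^\top\Big)^{-1},\qquad\hat b(t)=\Sigma(t)Z(t).
\]
Up to time $\tau$, the innovation $\overline W(t)=X(t)-\int_0^t\hat b\cdot u$ is an $(\cF_t)$-Brownian motion under $\prob_\pi$. Let $M(t)$ be the density of $\prob_\pi$ with respect to $\prob_0$ on $\cF_t$; it is the $\pi$-average of the densities in (F.1). It\^o's formula gives
\[
d\hat b=\Sigma u\,d\overline W,\qquad d\log M=(\hat b\cdot u)\,d\overline W+\tfrac12(\hat b\cdot u)^2\,dt.
\]
Since $|\Sigma u|\le\gamma|u|$ and $I(\tau)\le s$, Doob's inequality gives $\E_\pi[\sup_{t\le\tau}|\hat b(t)|^2]\le4\gamma^2s$. The relative entropy of $\prob_\pi$ with respect to $\prob_0$ on $\cF_\tau$ is therefore
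\[
\E_\pi[\log M(\tau)]=\frac12\E_\pi\int_0^\tau(\hat b\cdot u)^2\,dt\le2\gamma^2s^2=2x^2\le\Lambda/8.
\]
Restricting to the partition $\{\cE,\cE^c\}$ shows that this relative entropy is at least $\prob_\pi[\cE]\log(1/\prob_0[\cE])-\log2$. If \eqref{eq: claim} failed, then \eqref{eq: ball} would give $(\Lambda-1)/4-\log2\le\Lambda/8$, which is false for $\Lambda\ge8$. This proves \eqref{eq: claim}, and hence
\begin{equation}\label{eq: bayes}
\int\ecost(\sigma,b)\,d\pi(b)\ge s/2.
\end{equation}

Finally, we estimate the opponent's cost. Now let $\beta=\sqrt{m\gamma}$. Then $\beta^2\lambda=xm^2\le2m^3$, while Lemma \ref{lem: scales}(A) gives $a^2\lambda\ge ce^{2aT}\ge cm^4$. Since $m$ is large, $\beta\le a$, and Lemma \ref{lem: scales}(D) yields $\beta^2J(\beta)\le C\Delta^2$. By Lemma \ref{lem: riccati}(A), $J(b)\le(1+\beta^2/|b|^2)J(\beta)$. The $\pi$-mean of $\beta^2/|b|^2$ is $m/(m-2)\le3$. Therefore
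\begin{equation}\label{eq: opponent}
\int J(b)\,d\pi(b)\le4J(\beta)\le\frac{C\Delta^2s}{mx}\le\frac{C\Delta s}{m}.
\end{equation}
Dividing \eqref{eq: bayes} by \eqref{eq: opponent} gives $\mreg^*(\sigma)\ge cm/\Delta$. This completes the proof of Theorem \ref{thm: many}.

\end{document}
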